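# The Regret–Movement Frontier of Time-Varying Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a bandit algorithm must move its queries in order to track the maximum of a smooth Gaussian process that drifts at rate $\epsilon$, in the Markov model of Bogunovic, Scarlett and Cevher. If the queries travel a distance $m$ per round on average, the optimal regret per round is, up to logarithmic factors,
$$\min\{1,\ \epsilon^2m^{-2}+\epsilon^{5/6}m^{-2/3}+\epsilon^{1/3}\}.$$
This curve has a transition at regret $\epsilon^{1/4}$. Above that level, noisy bandit feedback needs essentially no more movement than knowing every reward function in advance. Below it, polynomially more is needed. The inequality behind the lower bound also shows that TV-GP-UCB, with its prescribed confidence parameter, explores too little. Its drift exponent is exactly $1/4$, for the squared exponential kernel and for all sufficiently smooth Matérn kernels.

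## 1 Introduction

In time-varying Bayesian optimization, a learner follows the maximizer of a changing function using one noisy evaluation per round. Bogunovic, Scarlett and Cevher [1] modeled the function as a Gaussian process (GP) whose rate of change is set by a parameter $\epsilon$. For the squared exponential (SE) kernel, they bounded the regret of their algorithm TV-GP-UCB by $\tilde O(T\epsilon^{1/6})$. They also proved an $\Omega(T\epsilon)$ lower bound for all algorithms, and asked how far the dependence on $\epsilon$ can be improved.

Their lower bound reveals the entire previous function to the learner, which removes a central difficulty. Sampling at a smooth peak measures its height but says little about where the peak is going. To learn that, the learner must compare different locations. The height also drifts, so a comparison lasting longer than about $\epsilon^{-1/2}$ rounds is corrupted more by drift than by noise.

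In this paper, we turn this observation into an inequality between regret and the shape of the query path. It determines how far any algorithm must travel to reach a given regret, which matters when queries are made by a mobile sensor or an actuator. It also determines how far the guarantee for TV-GP-UCB can be improved.

**Related Work:** The closest work is that of Mandl and Kekkonen [2]. They improved the per-round regret bound for TV-GP-UCB to $\tilde O(\epsilon^{1/4})$ for the SE kernel and to $\tilde O(\epsilon^{2\nu/(8\nu+3d)})$ for the Matérn-$\nu$ kernel. Bardou and Thiran [3] proved linear lower bounds for general temporal kernels, but in the present model their constant vanishes faster than any power of $\epsilon$. Cai and Scarlett [4] gave lower bounds in a different, worst-case model with a variation budget.

Movement costs have been studied for adversarial bandits [5] and contextual GP bandits [6]. We know of no earlier lower bound on movement for the model of [1]. Optimistic algorithms are known to be suboptimal for some linear bandits [7], and GP-UCB can be suboptimal through excessive optimism [8]. The failure found here comes from too little exploration.

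Several of our ideas have precedents. Probing to measure a slope goes back to Kiefer and Wolfowitz [9] and to extremum-seeking control [10]. The conflict between probing and regret near a quadratic peak underlies the lower bounds in [11, 12], and Keskin and Zeevi [11] use periodic bursts of experimentation. Our variance bound is a Gaussian form of the van Trees inequality [13]. Hierarchical refinement for GP bandits appears in [14], and Zheng [15] counts near-optimal cells in expectation on all faces of the cube.

**Contributions:**

1. We prove an algorithm-independent lower bound on regret for every movement budget (Theorem 4.3).
2. We give an algorithm that matches it up to logarithmic factors in every fixed dimension (Theorem 4.4).
3. We prove that TV-GP-UCB with confidence parameters at most $\beta$ has regret $\Omega(T\epsilon^{1/4}/\sqrt{1+\beta})$ (Theorem 4.5). Hence the SE exponent of [2] cannot be improved for logarithmic $\beta$. We also raise the Matérn exponent to the same value $1/4$ (Corollary 4.6).

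## 2 Problem Statement

**Model for the Reward Functions:** Let $D=[0,1]^d$ and $\rho=\sqrt{1-\epsilon}$. Following [1], take independent $g_t\sim\mathcal{GP}(0,k)$ and set
$$f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1}.$$
In round $t$, the algorithm picks $x_t\in D$ and observes $y_t=f_t(x_t)+z_t$. The noise variables $z_t\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. The point $x_t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $y_1,\dots,y_{t-1}$ and an independent random seed.

**Regret and Movement:** Let $x^g$ be the lexicographically first maximizer of a continuous function $g$, and put $x_t^*=x^{f_t}$. With $|\cdot|$ the Euclidean norm, define
$$r_t=f_t(x_t^*)-f_t(x_t),\qquad R_T=\sum_{t=1}^T r_t,\qquad M_T=\sum_{t=2}^T|x_t-x_{t-1}|.$$
The *frontier* $\mathcal R(m)$ is the infimum of $\mathbb E R_T/T$ over algorithms with $\mathbb E M_T\le mT$. Algorithms may know $\epsilon$, $k$ and $\sigma$.

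All results are for $0<\epsilon\le\epsilon_0$ and $T\ge1/\epsilon$. The positive constants $c,C,\epsilon_0$ depend only on $d,k,\sigma$ and may change between lines. We write $L=\log(1/\epsilon)$.

## 3 Algorithms

Let $\mu_t$ and $s_t$ be the mean and standard deviation of $f_t$ given $\mathcal F_t$. TV-GP-UCB [1] selects
$$x_t\in\arg\max_{x\in D}\ \mu_t(x)+\sqrt{\beta_t}\,s_t(x).\tag{1}$$

Our algorithm, Probe-and-Wait, makes occasional short excursions and otherwise stays still. Its input is a target regret $u\in[\epsilon^{1/3},1]$. Let $I$ be the least integer with $4^{-I}\le u$. For the levels $i=0,\dots,I$, set
$$\tau_i=2^{-i},\quad N_i=4^{I-i}\lceil\tau_I^2/\epsilon\rceil,\quad n_i=\lceil\min\{\tau_i^{-4},\epsilon^{-1/2}\}\rceil,\quad \delta_i=\tfrac14\max\{\tau_i,\epsilon^{1/4}/\tau_i\}.$$
The *epochs* of level $i$ are the consecutive blocks of $N_i$ rounds. An epoch of level $i<I$ is the parent of four epochs of level $i+1$. We drop the subscript $i$ when the level is clear.

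**Measurements:** A *stay* at $x$ queries $x$ for $n$ consecutive rounds and returns the average $\bar y(x)$. Two estimators are built from stays.

- $\mathrm{Slope}(x,j)$. Let $\varsigma=1$ if $x^{(j)}\le1/2$, and $\varsigma=-1$ otherwise. Return
$$\varsigma\,\frac{-3\bar y(x)+4\bar y(x+\varsigma\delta e_j)-\bar y(x+2\varsigma\delta e_j)}{2\delta}.$$
- $\mathrm{Diff}(w,w')$. If $|w-w'|\ge\delta$, return $\bar y(w')-\bar y(w)$. Otherwise return $\sum_j(w'-w)^{(j)}\,\mathrm{Slope}(\frac{w+w'}2,j)$, using only the coordinates in which $w$ and $w'$ differ.

All these queries lie in $D$, since $\delta\le1/4$ for small $\epsilon$.

**Candidates:** A *pair* of level $i$ is $(S,w)$, where $S\subseteq\{1,\dots,d\}$, $w\in D\cap\tau_i\mathbb Z^d$, and $w^{(j)}\in\{0,1\}$ for $j\notin S$. Thus $S$ lists the free coordinates of a face containing $w$. The *children* of $(S,w)$ are the pairs $(S,w')$ of level $i+1$ with $\|w'-w\|_\infty\le\tau_{i+1}$.

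The candidates of a level-0 epoch are all pairs of level 0. The candidates of any other epoch are the children of the pairs that survived its parent's test.

**Tests:** Every finite $Z\subset\mathbb R^d$ carries a graph with at most $C|Z|$ edges in which shortest-path lengths are at most twice the Euclidean distances [16]. Such a graph is called a spanner. Let $\lambda=C_0\sqrt L$ for a large constant $C_0$. The test of an epoch has three steps.

1. Call $\mathrm{Slope}(w,j)$ for every candidate $(S,w)$ and every $j\in S$.
2. Call $\mathrm{Diff}$ on every edge of a spanner of the candidate points. Let $\hat\Delta(w,w')$ be the signed sum of the results along a shortest path from $w$ to $w'$.
3. Keep $(S,w)$ if its slopes from step 1 are at most $\lambda\tau$ in absolute value and $\hat\Delta(w,w')\le\lambda\tau|w-w'|$ for all candidate points $w'$. If no candidate qualifies, keep an arbitrary one.

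> **Algorithm 1 (Probe-and-Wait).** In each round, consider the $I+1$ epochs containing that round.
>
> - If one of their tests is unfinished, continue the unfinished test of smallest level.
> - Otherwise, query a fixed surviving point of the current level-$I$ epoch.
>
> A test is abandoned when its epoch ends.

## 4 Theoretical Bounds

All proofs are in the appendices.

### 4.1 Preliminary Definitions and Results

**Smoothness Assumptions:** We assume that $k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}p(\omega)\,d\omega$ for an even, continuous and strictly positive probability density $p$. We also assume throughout that
$$\nu:=\sup\Big\{\theta:\int|\omega|^{2\theta}p(\omega)\,d\omega<\infty\Big\}>2.$$
For Matérn kernels, $\nu$ is the usual smoothness parameter. For the SE kernel, $\nu=\infty$.

**Mutual Information:** The upper bounds of [1, 2] depend on
$$\tilde\gamma_T=\max_{x_1,\dots,x_T}\ \frac12\sum_{t=1}^T\log\big(1+\sigma^{-2}s_t(x_t)^2\big).$$
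For smooth kernels, this can be bounded without passing through the time-invariant information gain.

**Proposition 4.1.** *If $\nu>1+d/2$, then $\tilde\gamma_T\le CT\sqrt\epsilon$.*

**Motion of the Queries:** Put $n=\lceil\epsilon^{-1/2}\rceil$. Consider a window of $N=Jn$ rounds before round $t$, where $J\ge1$, $N<t$ and $N\epsilon\le1$. Let $t_i=t-N+in$. For *anchors* $a_0,\dots,a_J\in D$, define
$$\mathcal D(a)=\sum_{i=0}^{J-1}\Big(n|a_{i+1}-a_i|^2+\sum_{t_i\le j<t_{i+1}}|x_j-a_i|^2\Big).$$
This is small when the queries stay near a path that changes little in $n$ rounds.

**Lemma 4.2.** *There are constants $c,c_0>0$ such that, for every algorithm, the following holds almost surely. If $x_t\in[\frac14,\frac34]^d$, then simultaneously for all anchors with $|x_t-a_J|\le c_0$,*
$$\mathbb E[r_t\mid\mathcal F_t]\ \ge\ \frac{c}{(1+\|\mu_t\|_{C^2})\big((N\epsilon)^{-1}+\mathcal D(a)\big)}.$$

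The anchors may be chosen in hindsight. We will place them at past queries, at the true maximizer, and at maximizers of the posterior mean.

### 4.2 Main Results

**General Regret Bounds:** Define
$$\Psi(m)=\min\{1,\ \epsilon^2m^{-2}+\epsilon^{5/6}m^{-2/3}+\epsilon^{1/3}\}.$$

**Theorem 4.3.** *For every $m>0$, any algorithm with $\mathbb E M_T\le mT$ has $\mathbb E R_T\ge cT\Psi(m)$. The weaker bound $cT\min\{1,\epsilon^2m^{-2}\}$ holds for $m\le\epsilon^{7/8}$ even if $f_1,\dots,f_T$ are known in advance.*

**Theorem 4.4.** *Let $u\in[\epsilon^{1/3},1]$, and assume $\nu>3$ if $u<\epsilon^{1/4}$. Probe-and-Wait satisfies*
$$\mathbb E R_T\le CL^{d/2+2}\,Tu,\qquad \mathbb E M_T\le CL^{d/2+2}\,T\big(\epsilon u^{-1/2}+\epsilon^{5/4}u^{-3/2}\big).$$

The two theorems describe the following regimes.

| Movement per round | Regret per round | Limiting factor |
|---|---|---|
| $m\le\epsilon$ | $1$ | tracking is impossible |
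| $\epsilon\le m\le\epsilon^{7/8}$ | $\epsilon^2m^{-2}$ | following the maximizer |
| $\epsilon^{7/8}\le m\le\epsilon^{3/4}$ | $\epsilon^{5/6}m^{-2/3}$ | separating slope from drift in height |
| $m\ge\epsilon^{3/4}$ | $\epsilon^{1/3}$ | regret of the probes |

The intuition for the third row is as follows. Regret $u$ requires a new slope estimate of accuracy $\sqrt u$ every $u/\epsilon$ rounds. However long one stays at two points, noise and drift together limit a single comparison to accuracy $\epsilon^{1/4}$. The points must therefore be $\epsilon^{1/4}/\sqrt u$ apart. This exceeds the distance $\sqrt u$ covered by the maximizer exactly when $u<\epsilon^{1/4}$.

A learner who sees $f_t$ attains regret $\tilde O(u)$ with movement $\tilde O(\epsilon u^{-1/2})$ per round (Appendix B.4). The extra movement below regret $\epsilon^{1/4}$ is thus a cost of bandit feedback.

The next theorem places no restriction on movement.

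**Theorem 4.5.** *Let $\nu>1+d/2$ and $\beta\ge0$. Any algorithm that follows (1), with $\mathcal F_t$-measurable parameters $\beta_t\in[0,\beta]$, has*
$$\mathbb E R_T\ge \frac{c\,T\epsilon^{1/4}}{\sqrt{1+\beta}}.$$

Intuitively, $s_t$ is dominated near the peak by uncertainty about the height, which nearby points share. The exploration bonus is then too flat to push the queries far from the maximizer of $\mu_t$.

**Applications to Specific Kernels:**

**Corollary 4.6.** *Let $k$ be the SE kernel or a Matérn kernel.*

1. *If $\nu>3$, then $c\Psi(m)\le\mathcal R(m)\le CL^{3d/2+6}\Psi(m)$ for all $m>0$.*
2. *If $\nu>\max\{2,1+d/2\}$, then TV-GP-UCB with the schedule of [1, Thm. 4.3] for failure probability $T^{-2}$ satisfies*
$$cT\epsilon^{1/4}/\sqrt{\log T}\ \le\ \mathbb E R_T\ \le\ CT\epsilon^{1/4}\sqrt{\log T}.$$
*With $\beta_t\equiv C'L$ for a suitably large constant $C'$, the same holds with $L$ in place of $\log T$.*
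3. *For the kernels in part 2, expected improvement over the incumbent $\max_x\mu_t(x)$ has $\mathbb E R_T\ge cT\epsilon^{1/4}/\sqrt L$.*

Part 2 covers both kernels used in the synthetic experiments of [1].

## 5 Conclusion

We have determined the regret–movement frontier of the Markov GP model up to logarithmic factors. Regret $\epsilon^{1/4}$ per round is the best that can be reached without moving polynomially more than a fully informed learner. It is also the exact rate of TV-GP-UCB with logarithmic confidence parameters, so no sharper analysis can improve that exponent.

For $2<\nu\le3$, our upper bound matches the frontier only down to regret $\epsilon^{1/4}$, because long probes give biased slopes. We leave the rest of that range open. We have also not optimized the logarithmic factors or the dependence on $d$.

# Supplementary Material

## A Posterior Updates (Proposition 4.1 and Lemma 4.2)

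### A.1 Facts about the prior

Let $f\sim\mathcal{GP}(0,k)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $D$. For $\psi\in\mathcal H$, there is a centered variable $f[\psi]$, jointly Gaussian with $f$, with variance $\|\psi\|_{\mathcal H}^2$ and $\mathrm{Cov}(f[\psi],f(x))=\psi(x)$. The gradient $\nabla f(x)$ has a nondegenerate Gaussian law that does not depend on $x$. We use three further standard facts.

**(F1)** If $q$ is a nonnegative integer, $0<\alpha<1$ and $q+\alpha<\nu$, then $\|f\|_{C^{q,\alpha}}$ is finite and has sub-Gaussian tails. This follows from Kolmogorov's continuity criterion and Fernique's theorem [17]. Moreover, $f_t-f_{t'}$ has the law of $af$ with $a^2=2(1-\rho^{|t-t'|})\le2\epsilon|t-t'|$.

**(F2)** Every polynomial is a limit in $C^2(D)$ of elements of $\mathcal H$. To see this, multiply it by a smooth cutoff equal to one on $D$, and restrict the Fourier transform to a large ball, on which $p$ is bounded below. The support of a centered Gaussian measure is the closure of $\mathcal H$ [17]. Hence every $C^2$-ball around a polynomial has positive probability.

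**(F3)** If $\nu>1+d/2$, there is a separable Hilbert space $W$ of functions on $D$ with $\mathbb E\|f\|_W^2<\infty$ and $\max\{\|g\|_\infty,\mathrm{Lip}(g)\}\le\|g\|_W$. Take the Sobolev space $H^\theta$ with $1+d/2<\theta<\nu$ and rescale its norm. The inequality is the Sobolev embedding. For a smooth cutoff $\chi$, the moment bound follows from
$$\mathbb E\|\chi f\|_{H^\theta}^2=C\iint(1+|\omega|^2)^\theta|\hat\chi(\omega-\omega')|^2p(\omega')\,d\omega\,d\omega'<\infty.$$

### A.2 Bounds on the posterior covariance

Given $\mathcal F_t$, the function $f_t$ is Gaussian. Its covariance $\Sigma_t$ is the same as if the realized points $x_1,\dots,x_{t-1}$ had been fixed in advance. It therefore suffices to prove statements about $\Sigma_t$ for fixed designs.

Put $h_t=\Sigma_t(\cdot,x_t)$ and $v_t=\sigma^2+s_t(x_t)^2\in[\sigma^2,\sigma^2+1]$. Gaussian conditioning gives
$$\mu_{t+1}=\rho\big(\mu_t+h_t\zeta_t/\sqrt{v_t}\big),\tag{2}$$
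where $\zeta_t=(y_t-\mu_t(x_t))/\sqrt{v_t}$ is standard normal and independent of $\mathcal F_t$.

**Lemma A.1.** *Fix a design, a finite linear combination $\mathcal A$ of point evaluations, and $\phi_1,\dots,\phi_t\in\mathcal H$, not all zero. The posterior variance of $\mathcal Af_t$ is at least $(\mathcal A\phi_t)^2/\mathcal E$, where*
$$\mathcal E=\|\phi_1\|_{\mathcal H}^2+\frac1\epsilon\sum_{j=2}^t\|\phi_j-\rho\phi_{j-1}\|_{\mathcal H}^2+\frac1{\sigma^2}\sum_{j<t}\phi_j(x_j)^2.$$

*Proof.* Let
$$Y=g_1[\phi_1]+\epsilon^{-1/2}\sum_{j=2}^tg_j[\phi_j-\rho\phi_{j-1}]-\sigma^{-2}\sum_{j<t}\phi_j(x_j)z_j.$$
Then $\mathrm{Var}\,Y=\mathcal E$, and induction gives $\mathrm{Cov}(Y,f_j(x))=\phi_j(x)$ for $j\le t$. Hence $\mathrm{Cov}(Y,y_j)=0$ for $j<t$, so $Y$ is independent of the observations. Now apply Cauchy–Schwarz to $\mathrm{Cov}(Y,\mathcal Af_t-\mathcal A\mu_t)=\mathcal A\phi_t$. ∎

**Lemma A.2.** *For every design:*

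*(a) $s_t(x)\ge c\epsilon^{1/4}$ for all $t$ and $x$;*

*(b) if $\nu>1+d/2$, then $\sum_{t\le T}\|h_t\|_W^2\le C\epsilon T$.*

*Proof.* For (a), let $n=\lceil\epsilon^{-1/2}\rceil$ and apply Lemma A.1 with $\phi_j=(1-(t-j)/n)_+\,k(\cdot,x)$. Then $\phi_t(x)=1$ and
$$\mathcal E\le1+n(1/n+\epsilon)^2/\epsilon+n/\sigma^2\le Cn.$$

For (b), let $b_t=\mathbb E\|\mu_t\|_W^2$, which is at most $\mathbb E\|f\|_W^2$ by Jensen's inequality. For a fixed design, (2) gives
$$\|h_t\|_W^2/v_t=b_{t+1}-b_t+\tfrac{\epsilon}{1-\epsilon}\,b_{t+1}.$$
Summing gives the bound $C(1+\epsilon T)$, and $\epsilon T\ge1$. ∎

*Proof of Proposition 4.1.* We have $s_t(x_t)^2=h_t(x_t)\le\|h_t\|_W$. By Lemma A.2(b) and Cauchy–Schwarz, $\sum_ts_t(x_t)^2\le CT\sqrt\epsilon$. Finally, use $\log(1+x)\le x$. ∎

### A.3 Proof of Lemma 4.2

Let $\varphi_a=\partial k(\cdot,a)/\partial a^{(1)}\in\mathcal H$. Since $p$ is even and has a finite fourth moment,
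$$\|\varphi_a\|_{\mathcal H}\le C,\qquad\|\varphi_a-\varphi_{a'}\|_{\mathcal H}\le C|a-a'|,\qquad|\varphi_a(x)|\le C|x-a|.$$
Also $\partial_1\varphi_a(a)=\int\omega_1^2p(\omega)\,d\omega>0$. We may therefore choose $c_0\le1/4$ such that $\partial_1\varphi_a(x)\ge c$ whenever $|x-a|\le2c_0$.

Fix the design and the anchors. Let $a(j)$ be the piecewise linear path with $a(t_i)=a_i$. Put $\phi_j=0$ for $j\le t-N$, and
$$\phi_j=\frac{j-t+N}{N}\,\varphi_{a(j)}\qquad(t-N<j\le t).$$
Inside the window, $1-\rho\le\epsilon\le1/N$ gives
$$\|\phi_j-\rho\phi_{j-1}\|_{\mathcal H}\le C\big(1/N+|a(j)-a(j-1)|\big).$$
For $t_i\le j<t_{i+1}$, we also have $|\phi_j(x_j)|\le C(|x_j-a_i|+|a_{i+1}-a_i|)$. Since $1/(n\epsilon)\le n$, these bounds yield
$$\mathcal E\le C/V,\qquad\text{where }V:=\big((N\epsilon)^{-1}+\mathcal D(a)\big)^{-1}\le1.$$

For $0<\delta\le c_0$, let $x^\pm=x_t\pm\delta e_1\in D$ and $\mathcal Ag=g(x^+)-g(x^-)$. Then $\mathcal A\phi_t\ge c\delta$. By Lemma A.1, the posterior variance of $\mathcal Af_t$ is at least $c\delta^2V$. Now
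$$r_t\ge\max_\pm f_t(x^\pm)-f_t(x_t)=\tfrac12|\mathcal Af_t|+\tfrac12\big(f_t(x^+)+f_t(x^-)-2f_t(x_t)\big).$$
The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Hence, for a constant $c_1>0$,
$$\mathbb E[r_t\mid\mathcal F_t]\ge c_1\delta\sqrt V-\delta^2\|\mu_t\|_{C^2}.$$
This is a deterministic statement about the posterior law, so it holds for all anchors and all $\delta$ at once. Take $\delta=\min\{c_0,c_1/2\}\sqrt V/(1+\|\mu_t\|_{C^2})$. ∎

## B Analysis of Probe-and-Wait (Theorem 4.4)

Let $q=2$ if $u\ge\epsilon^{1/4}$, and $q=3$ otherwise. At every level, $\tau^2>u/4$, and the definitions give
$$\tau^2\le N\epsilon\le2\tau^2,\quad \tau\le4\delta,\quad n^{-1/2}+\sqrt{n\epsilon}\le C\tau\delta,\quad n\delta^2\le C\tau^{-2},\quad\delta^{q-1}\le C\tau.\tag{3}$$

Fix a level-0 epoch and let $H=C_1\sqrt L$. Call the epoch *good* if, for all its rounds $t\le t'$,
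$$\|f_t\|_{C^q}\le H,\qquad\|f_t-f_{t'}\|_{C^1}\le H\sqrt{\epsilon(t'-t)},\qquad|z_t+\dots+z_{t'}|\le H\sqrt{t'-t+1}.$$
For large $C_1$, (F1) and a union bound show that this fails with probability at most $\epsilon^2$. Failure contributes at most $C\epsilon$ to the expected regret per round, by Cauchy–Schwarz. It contributes at most $\sqrt d\,\epsilon^2$ to the expected movement per round. Both are within the claimed bounds, so we analyze the algorithm on a good epoch.

### B.1 Correctness of the tests

Consider an epoch of any level, and let $t$ be any of its rounds. We claim that every completed measurement in its test satisfies
$$|\mathrm{Slope}(x,j)-\partial_jf_t(x)|\le CH\tau,\qquad|\mathrm{Diff}(w,w')-f_t(w')+f_t(w)|\le CH\tau|w-w'|.\tag{4}$$

Let $t'$ be the first round of the measurement. The measurement lasts at most $3dn$ rounds. By (3), each average $\bar y(x)$ is therefore within $CH\tau\delta$ of $f_{t'}(x)$. Taylor's theorem bounds the bias of the three-point formula by $CH\delta^{q-1}$. For an edge shorter than $\delta$, it bounds the error of the midpoint formula by $CH\delta^{q-1}|w-w'|$.

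With (3), these bounds prove (4) for $f_{t'}$. The claim for $f_t$ follows from $\|f_t-f_{t'}\|_{C^1}\le CH\tau$. By the spanner property, the second bound in (4) also holds for $\hat\Delta(w,w')$, for all candidate points $w,w'$.

**The maximizer is retained.** Let $S_t$ be the set of coordinates of $x_t^*$ that lie in $(0,1)$. Let $w_t$ be a nearest point to $x_t^*$ on the grid of the current level. Since $\partial_jf_t(x_t^*)=0$ for $j\in S_t$, and the other coordinates are unchanged by rounding,
$$|\partial_jf_t(w_t)|\le CH\tau\quad(j\in S_t),\qquad f_t(x_t^*)-f_t(w_t)\le CH\tau^2.$$
Distinct grid points are at least $\tau$ apart. By (4), if $C_0$ is large relative to $C_1$, the pair $(S_t,w_t)$ survives any completed test in which it is a candidate. Its counterpart at the next level is one of its children. By induction, it is a candidate in every test that is started for an epoch containing $t$.

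**All candidates are plausible.** For a function $g$ and a parameter $\Gamma\ge1$, define
$$K(g)=\{x\in D:\ g(x^g)-g(x)\le\Gamma\tau(\tau+|x-x^g|)\}.$$
Call $(S,w)$ *plausible for $g$* if $w\in K(g)$ and $|\partial_jg(w)|\le\Gamma\tau$ for all $j\in S$.

Every survivor has passed the slope test and the comparison with $w_t$. By (4), it is plausible for $f_t$ with $\Gamma=C\lambda$. Passing to a child moves only coordinates in $S$, each by at most $\tau$. This changes the slopes by at most $CH\tau$ and the value by at most $C\lambda\tau^2$. At level 0, all pairs are plausible because $\|f_t\|_{C^1}\le H$.

Hence there is a single $\Gamma=C\sqrt L$ such that, at every level, all candidates of an epoch are plausible for $f_t$ for all rounds $t$ of that epoch.

### B.2 Counting plausible pairs

At a given level, let $\Pi(g)$ be the number of pairs plausible for $g$, and let $\Lambda(g)=\tau+\operatorname{diam}K(g)$. We need to bound their product.

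**Lemma B.1.** *For $f\sim\mathcal{GP}(0,k)$, we have $\mathbb E[\Pi(f)\Lambda(f)]\le C\Gamma^{d+1}\tau\log(2/\tau)$.*

*Proof.* We first construct, for each $w\in D$, a function $\psi\in\mathcal H$ with
$$\|\psi\|_{\mathcal H}\le C,\qquad\nabla\psi(w)=0,\qquad\psi(x)-\psi(w)\ge|x-w|^2\quad(x\in D).\tag{5}$$
By (F2), choose $\psi_0,\psi_1,\dots,\psi_d\in\mathcal H$ within a small constant $\eta$ in $C^2$ of $2|x|^2,x^{(1)},\dots,x^{(d)}$. There are coefficients $b_j$, bounded in terms of $d$ alone, such that $\psi=\psi_0-\sum_{j\ge1}b_j\psi_j$ has zero gradient at $w$. For small $\eta$, its Hessian has all eigenvalues at least $2$ on $D$. This gives (5).

Fix a pair $(S,w)$ and write $f=f^\perp+\xi\psi$, where $\xi=f[\psi]/\|\psi\|_{\mathcal H}^2$. The variable $\xi$ is independent of $f^\perp$ and has density at most $C$. The slope conditions for $(S,w)$ depend only on $f^\perp$, and hold with probability at most $C(\Gamma\tau)^{|S|}$.

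For $\ell\ge\tau$, put
$$Q=\sup_{x\in D,\ |x-w|\ge\ell}\frac{f(x)-f(w)}{|x-w|^2}.$$
Suppose that $w\in K(f)$ and $2\ell\le\operatorname{diam}K(f)<4\ell$. Every point of $K(f)$ then has value within $5\Gamma\tau\ell$ of the maximum, and one of them is at distance at least $\ell$ from $w$. Therefore $|Q|\le5\Gamma\tau/\ell$.

For fixed $f^\perp$, (5) shows that $Q$ increases in $\xi$ at rate at least one. The last inequality thus confines $\xi$ to an interval of length $10\Gamma\tau/\ell$, and
$$\mathbb P\big((S,w)\text{ plausible},\ 2\ell\le\operatorname{diam}K(f)<4\ell\big)\le C(\Gamma\tau)^{|S|}\,\Gamma\tau/\ell.$$
On this event $\Lambda\le5\ell$. If instead $\operatorname{diam}K(f)<2\tau$, then $\Lambda\le3\tau$. Summing over $\ell=\tau,2\tau,4\tau,\dots$ up to $\sqrt d$, the pair contributes at most $C(\Gamma\tau)^{|S|}\Gamma\tau\log(2/\tau)$ to $\mathbb E[\Pi\Lambda]$. For each $S$ there are at most $C\tau^{-|S|}$ pairs. ∎

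For an epoch with first round $t_0$, we now write $K,\Pi,\Lambda$ for these quantities at $f_{t_0}$. Since $t_0$ is deterministic and $\Lambda\ge\tau$, setting $\Xi=\Gamma^{d+1}L$ gives
$$\mathbb E[\Pi\Lambda]\le C\Xi\tau,\qquad\mathbb E\,\Pi\le C\Xi.\tag{6}$$

On the good event $\Pi\ge1$, and the epoch has at most $\Pi$ candidates, all located in $K$. For each of its rounds $t$,
$$f_{t_0}(x_{t_0}^*)-f_{t_0}(x_t^*)\le\mathrm{Lip}(f_t-f_{t_0})\,|x_t^*-x_{t_0}^*|\le CH\tau|x_t^*-x_{t_0}^*|.$$
Taking the constant in $\Gamma$ large enough, we get $x_t^*\in K$. Plausibility for $f_t$ now shows that every candidate point $w$ satisfies
$$f_t(x_t^*)-f_t(w)\le\Gamma\tau\Lambda.\tag{7}$$

### B.3 Regret

A test consists of at most $C\Pi$ stays. We claim that each stay is within $3\delta$ of a candidate point $w$, and differs from $w$ only in coordinates $j$ with $|\partial_jf_t(w)|\le C\Gamma\delta$.

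This is immediate for step 1 and for long edges. The endpoints of a short edge are less than one apart. Each coordinate in which they differ is therefore free for at least one of them, and the claim follows from plausibility and $\|f_t\|_{C^2}\le H$.

By (7) and Taylor's theorem, the regret of a complete or abandoned test is at most $C\Pi n\Gamma(\tau\Lambda+\delta^2)$. By (3) and (6), this has expectation at most $C\Gamma\Xi\tau^{-2}$. Dividing by the epoch length and summing over levels gives a per-round contribution of
$$C\Gamma\Xi\sum_{i\le I}\epsilon\tau_i^{-4}\le C\Gamma\Xi\,\epsilon u^{-2}\le C\Gamma\Xi u.$$
By (6) and (7), waiting contributes at most $C\Gamma\Xi\tau_I^2\le C\Gamma\Xi u$ per round. Finally, $\Gamma\Xi\le CL^{d/2+2}$, and the level-0 epochs that meet $\{1,\dots,T\}$ cover at most $3T$ rounds. This proves the regret bound.

### B.4 Movement

The rounds spent on an epoch's own test, together with the subsequent waiting at level $I$, are consecutive. Whenever a test is started, even an empty one, choose one of its candidate points as a *base*. Insert the base into the query path before and after those rounds. This can only lengthen the path, and it splits the path into closed loops and links between bases.

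A loop visits at most $C\Pi$ points, all within $3\delta$ of $K$. Its length is at most $C\Pi(\Lambda+\delta)$.

A link into an epoch of level $i\ge1$ starts at the base of its parent or of a descendant of its parent. Both ends are within $\sqrt d\,\tau_{i-1}$ of the parent's candidate points. Its length is therefore at most $C\Lambda$, with $\Lambda$ evaluated for the parent. Each parent is charged for at most four such links. A link into a level-0 epoch has length at most $\sqrt d$.

By (3) and (6), the expected charge to an epoch of level $i$ is at most $C\Xi\delta_i$. The expected movement per round is thus at most
$$C\Xi\sum_{i\le I}\epsilon\delta_i\tau_i^{-2}\le C\Xi\big(\epsilon u^{-1/2}+\epsilon^{5/4}u^{-3/2}\big).$$
This proves Theorem 4.4. ∎

*Remark.* A learner who sees $f_t$ can query $x_{t_0}^*$ throughout each level-$I$ epoch. The argument giving $x_t^*\in K$ bounds its regret per round by $C\Gamma\tau_I\Lambda$, and each move within a level-0 epoch by $\Lambda$. By (6), its regret and movement per round are $\tilde O(u)$ and $\tilde O(\epsilon u^{-1/2})$.

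## C Lower Bound (Theorem 4.3)

### C.1 Setup

We argue by contradiction, here and in Appendix D. If a bound $\mathbb ER_T/T\ge cu$ fails for every choice of $c$ and $\epsilon_0$, there is a sequence of instances with
$$\epsilon\to0,\qquad T\ge1/\epsilon,\qquad\bar r:=\mathbb ER_T/T=o(u).$$
Limits and the symbols $O_P,o_P$ refer to this sequence. An estimate *on* an event refers to the variable multiplied by the indicator of that event.

Let $t$ be uniform on the integers in $(T/2,T]$ and independent of everything else. Conditional expectations are also taken given $t$. We only use windows with $N\epsilon\to0$, so eventually $N<T/2$. For nonnegative variables $X_j$ and any fixed lag $0\le l\le N$,
$$\mathbb EX_{t-l}\le\frac2T\sum_{j\le T}\mathbb EX_j.\tag{8}$$
In particular $\mathbb Er_{t-l}\le2\bar r$, and the expected length of the path $x_{t-N},\dots,x_t$ is at most $2Nm$.

Let $\mathcal Q$ be a $C^2$-ball around $-|x-x^\circ|^2$, where $x^\circ$ is the center of $D$. Let $\mathcal Q'$ be the concentric ball of twice the radius. Choose the radius so small that every $g\in\mathcal Q'$ has Hessian eigenvalues at most $-1$ and $x^g\in[\frac13,\frac23]^d$. Then
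$$g(x^g)-g(x)\ge\tfrac12|x-x^g|^2\qquad(g\in\mathcal Q',\ x\in D).\tag{9}$$
By (F2), $\mathbb P(f_t\in\mathcal Q)$ is a positive constant.

**Lemma C.1.** *Let $u\in[\epsilon^{1/3},\epsilon^{1/4}]$, and let $N\sim u/\epsilon$ be a multiple of $n=\lceil\epsilon^{-1/2}\rceil$. Suppose that, on events of probability bounded away from zero, $x_t\in[\frac14,\frac34]^d$ and there are anchors with $|x_t-a_J|=o_P(1)$ and $\mathcal D(a)=O_P(1/u)$. Then $\liminf\bar r/u>0$.*

*Proof.* Jensen's inequality gives $\|\mu_t\|_{C^2}=O_P(1)$. By Lemma 4.2, $\mathbb E[r_t\mid\mathcal F_t]$ exceeds a fixed multiple of $u$ with probability bounded away from zero. Now apply (8). ∎

### C.2 The three regimes

Increasing $m$ weakens the constraint, so we may assume $m\ge\epsilon$. After passing to a subsequence, one of the following cases holds throughout. In each case $u\asymp\Psi(m)$, and we suppose that $\bar r=o(u)$.

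**Case 1: $\epsilon\le m\le\epsilon^{7/8}$ and $u=\epsilon^2/m^2$.** Choose integers $N$ with $\bar r=o(N\epsilon)$ and $N\epsilon=o(u)$. Write
$$f_t=\rho^Nf_{t-N}+\theta g,\qquad\theta=\sqrt{1-\rho^{2N}}\sim\sqrt{N\epsilon},$$
where $g\sim\mathcal{GP}(0,k)$ is independent of $f_{t-N}$.

On $\{f_{t-N}\in\mathcal Q\}$, we have $f_t\in\mathcal Q'$ except with probability $o(1)$. Both maximizers are then interior, so $\nabla f_t(x_{t-N}^*)=\theta\nabla g(x_{t-N}^*)$ and $\nabla f_t(x_t^*)=0$. By (9),
$$\theta|\nabla g(x_{t-N}^*)|\le C|x_t^*-x_{t-N}^*|\le C\big(\sqrt{r_t}+|x_t-x_{t-N}|+\sqrt{r_{t-N}}\big)=O_P(\sqrt{\bar r}+Nm).$$
The right side is $o_P(\theta)$, because $Nm=N\epsilon/\sqrt u=o(\sqrt{N\epsilon})$. But given $f_{t-N}$, the vector $\nabla g(x_{t-N}^*)$ has a fixed nondegenerate Gaussian law. This is a contradiction.

This case did not use the adaptedness of the queries. It therefore also proves the second assertion of the theorem.

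In the other two cases we apply Lemma C.1 on the event $\{f_t\in\mathcal Q,\ x_t\in[\frac14,\frac34]^d\}$. Its probability is bounded away from zero, by (9) and $\bar r\to0$.

**Case 2: $\epsilon^{7/8}\le m\le\epsilon^{3/4}$ and $u=\epsilon^{5/6}m^{-2/3}$.** Take $a_i=x_{t_i}$. Let $\ell_i$ be the length of the query path from round $t_i$ to round $t_{i+1}$. Then
$$\mathcal D(a)\le2n\sum_i\ell_i^2\le2n\Big(\sum_i\ell_i\Big)^2=O_P(nN^2m^2)=O_P(\epsilon^{-5/2}u^2m^2)=O_P(1/u).$$
Lemma C.1 gives a contradiction.

**Case 3: $m\ge\epsilon^{3/4}$ and $u=\epsilon^{1/3}$.** Take every anchor equal to $x_t^*$. For $t-N\le j\le t$, (9) gives
$$\tfrac12|x_j-x_t^*|^2\le f_t(x_t^*)-f_t(x_j)\le r_j+\mathrm{Lip}(f_t-f_j)\,|x_j-x_t^*|.$$
Hence $|x_j-x_t^*|^2\le4r_j+4\,\mathrm{Lip}(f_t-f_j)^2$. By (8) and (F1), $|x_t-a_J|=o_P(1)$ and
$$\mathcal D(a)=O_P\big(N(\bar r+N\epsilon)\big)=O_P(u^2/\epsilon)=O_P(1/u).$$
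Lemma C.1 again gives a contradiction. This case did not use the movement constraint. ∎

## D Analysis of TV-GP-UCB (Theorem 4.5)

Put $B=\sqrt{1+\beta}$ and $u=\epsilon^{1/4}/B$. If $u\le\epsilon^{1/3}$, the claim follows from Case 3 above. We may thus assume $B\le\epsilon^{-1/12}$. Suppose that $\bar r=o(u)$, and take $t$ and $N$ as in Lemma C.1.

### D.1 Small regret forces a curved posterior mean

Fix $\alpha\in(0,1)$ with $2+\alpha<\nu$. By (F1) and Jensen's inequality, $f_t$ and $\mu_t$ have uniformly bounded second moments in $C^{2,\alpha}$. Their laws are therefore tight in $C^2$. Along a subsequence, $(f_t,\mu_t,x_t)$ converges in law to some $(f,\mu,X)$.

By uniform integrability, the identity $\mathbb E[f_t\mid\mu_t,x_t]=\mu_t$ passes to the limit, giving $\mathbb E[f\mid\mu,X]=\mu$. Since $\bar r\to0$, the point $X$ maximizes $f$ almost surely.

Let $\pi=\mathbb P(f\in\mathcal Q\mid\mu,X)$. The event $\{\pi>0\}$ has positive probability, and on it $X\in[\frac13,\frac23]^d$ almost surely. On this event, $X$ is an interior maximizer of $f$, so
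$$\nabla^2f(X)\preceq-\mathbf 1_{\{f\in\mathcal Q\}}\,\mathrm{Id},\qquad f(x)\le f(X)-\tfrac12\mathbf 1_{\{f\in\mathcal Q\}}|x-X|^2\quad(x\in D).$$
Taking conditional expectations gives the same inequalities for $\mu$, with $\pi$ in place of the indicator.

The support of the law of $\mu$ thus contains a function $g_0$ with a unique maximizer, which lies in $[\frac13,\frac23]^d$ and has a negative definite Hessian. Functions close to $g_0$ in $C^2$ are uniformly strongly concave near that point, and uniformly below their maximum elsewhere. Hence there are $\eta,\kappa>0$ such that $\|g-g_0\|_{C^2}<2\eta$ implies
$$x^g\in[0.3,0.7]^d,\qquad g(x^g)-g(x)\ge\kappa|x-x^g|^2\quad(x\in D).\tag{10}$$
By the portmanteau theorem, $\liminf\mathbb P(\|\mu_t-g_0\|_{C^2}<\eta)>0$.

### D.2 The curvature persists through the window

For $t-N\le j\le t$, let $\bar\mu_j=\mathbb E[f_t\mid\mathcal F_j]=\rho^{t-j}\mu_j$. Given $t$, this is a martingale, with increments $\rho^{t-j}h_j\zeta_j/\sqrt{v_j}$ by (2). For $j\le j'$ at fixed lags from $t$, Lemma A.2(b) and (8) give
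$$\mathbb E\|h_j\|_W^2\le C\epsilon,\qquad\mathbb E\|\bar\mu_{j'}-\bar\mu_j\|_W^2\le C(j'-j)\epsilon.\tag{11}$$
Doob's inequality then yields
$$\max_j\|\bar\mu_j-\mu_t\|_\infty=O_P(\sqrt{N\epsilon})=o_P(1),\qquad\max_j\|\bar\mu_j\|_{C^{2,\alpha}}\le\max_j\mathbb E\big[\|f_t\|_{C^{2,\alpha}}\mid\mathcal F_j\big]=O_P(1).$$
On bounded subsets of $C^{2,\alpha}$, uniform convergence implies convergence in $C^2$. Therefore $\max_j\|\bar\mu_j-\mu_t\|_{C^2}=o_P(1)$.

It follows that the event $G$ that every $\bar\mu_j$ in the window satisfies (10) has probability bounded away from zero.

### D.3 The queries stay near the posterior maximizer

By Cauchy–Schwarz, $h_j(x)/s_j(x_j)\le s_j(x)$, with equality at $x=x_j$. Rule (1) therefore implies that $x_j$ also maximizes
$$\mu_j+\sqrt{\beta_j}\,h_j/s_j(x_j).$$

Let $a_i$ be the maximizer of $\bar\mu_{t_i}$. Multiplying the last display by $\rho^{t-j}$ shows that $x_j$ maximizes $\bar\mu_{t_i}+\psi$, where
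$$\psi=\bar\mu_j-\bar\mu_{t_i}+\rho^{t-j}\sqrt{\beta_j}\,h_j/s_j(x_j).$$
On $G$, (10) gives
$$\kappa|x_j-a_i|^2\le\psi(x_j)-\psi(a_i)\le\|\psi\|_W|x_j-a_i|.$$
By Lemma A.2(a), it follows that
$$\kappa|x_j-a_i|\le\|\bar\mu_j-\bar\mu_{t_i}\|_W+CB\epsilon^{-1/4}\|h_j\|_W.\tag{12}$$
The same argument gives $\kappa|a_{i+1}-a_i|\le\|\bar\mu_{t_{i+1}}-\bar\mu_{t_i}\|_W$. Squaring, summing and using (11),
$$\mathbb E[\mathcal D(a)\mathbf 1_G]\le C\kappa^{-2}N\big(n\epsilon+B^2\sqrt\epsilon\big)=O(uB^2\epsilon^{-1/2})=O(1/u).$$

Taking $j=t$ and $i=J$ in (12) gives $|x_t-a_J|=O_P(B\epsilon^{1/4})=o_P(1)$ on $G$. In particular, $x_t\in[\frac14,\frac34]^d$ on $G$, except with probability $o(1)$. Lemma C.1 now contradicts $\bar r=o(u)$. ∎

## E Applications to Specific Kernels (Corollary 4.6)

**Part 1.** The lower bound is Theorem 4.3. For the upper bound, let $A=CL^{d/2+2}\ge1$ be the factor in Theorem 4.4. Set $m'=m/(2A)$ and
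$$u=(\epsilon/m')^2+(\epsilon^{5/4}/m')^{2/3}+\epsilon^{1/3}.$$
If $u\le1$, Probe-and-Wait has movement at most $2Am'=m$ per round and regret at most $Au\le4A^3\Psi(m)$ per round. If $u>1$, then $\Psi(m)\ge1/(4A^2)$, and it suffices to query one fixed point.

**Part 2.** The lower bounds follow from Theorem 4.5.

For the first upper bound, [1, Thm. 4.3] states that
$$R_T\le\sqrt{CT\beta_T\tilde\gamma_T}+2$$
with probability at least $1-T^{-2}$, for an increasing schedule with $\beta_T=O(\log T)$. Its hypothesis on derivative tails holds by (F1). The failure event contributes $O(1)$ to $\mathbb ER_T$, by Cauchy–Schwarz.

For constant $\beta=C'L$, we use [2, Thm. 1] with confidence level $\epsilon$ and grid resolution $\lceil1/\epsilon\rceil$. It gives
$$\mathbb ER_T\le\sqrt{CT\beta\tilde\gamma_T}+CT\epsilon\sqrt L.$$
In both cases, Proposition 4.1 completes the proof.

**Part 3.** Let $\phi$ and $\Phi$ be the density and distribution function of a standard normal variable $Z$. Put $\mu^*=\max_x\mu_t(x)$. For every real $\zeta$,
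$$\mathrm{EI}(x):=\mathbb E_Z\big(\mu_t(x)+s_t(x)Z-\mu^*\big)_+\ \ge\ \Phi(\zeta)(\mu_t(x)-\mu^*)+\phi(\zeta)s_t(x).$$
Equality holds when $\zeta=(\mu_t(x)-\mu^*)/s_t(x)$. Take this value $\zeta\le0$ at the maximizer $x_t$ of $\mathrm{EI}$. Then $x_t$ satisfies (1) with
$$\sqrt{\beta_t}=\phi(\zeta)/\Phi(\zeta)\le1+|\zeta|.$$
By Lemma A.2(a),
$$\phi(\zeta)\ge\mathrm{EI}(x_t)\ge\mathrm{EI}(x^{\mu_t})\ge c\epsilon^{1/4}.$$
Hence $\beta_t\le CL$, and Theorem 4.5 applies. ∎
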